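\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\JFXpm}{JFX$^{\pm}$}

\title{Computing Allocations that are Jealousy-free up to Any Item:\\ Additive Mixed Manna and Submodular Bads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleksandrov (2020) proved that indivisible goods and bads always admit an allocation that is \emph{jealousy-free up to any item} (JFX). His solution takes exponential time, and he asked whether pseudo-polynomial time suffices. We show that the answer depends on the utilities. For additive utilities, and for non-decreasing transformations of them, we give a pseudo-polynomial algorithm. It also handles mixed items, where it waives only the comparisons that involve a good which the jealous agent dislikes. For additive utilities, the task further reduces in polynomial time to mean-payoff games. On the other hand, finding a JFX allocation of pure bads is PLS-complete when the costs are submodular, 2-additive and written in unary. For submodular costs given by an oracle, we rule out pseudo-polynomial algorithms unconditionally.
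\end{abstract}

\section{Introduction}

Suppose that a department hands out offices, travel grants and administrative duties. Everybody welcomes a grant, nobody welcomes a duty, and a seat on a committee pleases some people and annoys others. Or suppose that a charity divides errands among volunteers. Here every item is a bad, but two errands may cost less together than apart because they share a trip. In both cases, we would like the participants to end up about equally well off.

Indivisible items rarely allow exact equality. Aleksandrov \cite{aleks20} therefore proposed \emph{jealousy-freeness up to any item} (JFX). An agent may be worse off than another one, but the gap must close whenever the better-off agent loses one of their goods or receives a copy of one of the worse-off agent's bads. His central existence result \cite[Theorem~2]{aleks20} says that, for goods and bads with general utilities, the leximin$++$ allocation is JFX.

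Computing that allocation is NP-hard even for utilities in unary, and the running time given in \cite{aleks20} is $O(n^m)$ for $n$ agents and $m$ items. We could instead repair violations one at a time. However, each repair only improves a sorted utility vector lexicographically, and there are exponentially many such vectors even when all utilities are small. Nor can we simply divide goods and bads in turn. An agent who receives a good may become able to take over other agents' bads, and an agent who receives a bad may become jealous of other agents' goods. In this paper, we study when the existence theorem can be made efficient.

\section{Our contributions}

We address the following question from the conclusions of \cite{aleks20}. Table~\ref{tab} collects the answers.

\begin{quotation}
\em Question: Can a JFX allocation be found in pseudo-polynomial time?
\end{quotation}

Our positive results hold for a property \JFXpm{} that is defined for any manna and implies JFX when there are no mixed items.

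\begin{itemize}
\item If each utility is a non-decreasing transformation of an additive integer function, then a \JFXpm{} allocation can be computed in pseudo-polynomial time. The algorithm can start from any allocation, and it does not lower the minimum utility (Theorem~\ref{thm:pseudo}).
\item If the utilities are additive, then the same task can be solved in polynomial time with an oracle for mean-payoff games (Theorem~\ref{thm:mpg}). With the algorithm for these games in the recent preprint \cite{mpgpoly}, the total time is polynomial.
\end{itemize}

Our negative results hold already for pure bads with normalised submodular costs.

\begin{itemize}
\item Finding a JFX allocation is PLS-complete for 2-additive costs in unary (Theorem~\ref{thm:pls}). Thus, Theorem~\ref{thm:pseudo} does not extend to interactions between pairs of items, unless all of PLS can be solved in polynomial time.
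\item With value queries, there is no pseudo-polynomial algorithm, even a randomised one (Theorem~\ref{thm:query}). Thus, for the general utilities of \cite[Theorem~2]{aleks20}, the answer is negative without any complexity assumption.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\bf property & \bf items & \bf utilities or costs & \bf computation\\ \hline
JFX & goods and bads & general & exponential time \cite{aleks20}\\
JFX & goods & monotone & pseudo-polynomial \cite{barman}\\ \hline
\JFXpm & any & transformed additive & pseudo-polynomial (Thm~\ref{thm:pseudo})\\
\JFXpm & any & additive & reduces to mean-payoff games (Thm~\ref{thm:mpg})\\
JFX & pure bads & submodular, 2-additive, unary & PLS-complete (Thm~\ref{thm:pls})\\
JFX & pure bads & submodular, by oracle & not pseudo-polynomial (Thm~\ref{thm:query})\\ \hline
\end{tabular}
\caption{Earlier results (top) and our results (bottom). The number of agents is part of the input.}
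\label{tab}
\end{table}

\section{Related work}

For goods, JFX is equitability up to any item (EQX). Gourv\`es et al.\ \cite{gourves} compute it greedily for additive utilities. The closest algorithmic result to ours is by Barman et al.\ \cite{barman}, who compute it in pseudo-polynomial time for all monotone utilities. Our lower bounds show that JFX for bads admits no such result. For two agents with identical submodular utilities for goods, an exponential query bound \cite{plaut} and PLS-completeness \cite{goldberg} are known. These results rely on large numbers, so they leave our question open.

For bads, JFX is the property DEQX of Freeman et al.\ \cite{freeman}, who proved that it can be achieved with additive costs and asked about its computation. With additive pure bads, it is also the equilibrium condition of selfish load balancing on unrelated machines \cite{evendar}. Our focus is on manna that combines items of different signs, and on non-additive utilities. Later work on goods together with bads includes \cite{aleks23}, where JFX is renamed DJFX, and \cite{barman,hosseini}. The latter two papers study a different property, in which a bad is removed instead of copied.

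We borrow several techniques. Our algorithm adjusts bids monotonically, in the spirit of Kelso and Crawford \cite{kelso}. Its acceleration uses monotone circuits for weighted thresholds \cite{beimel}. Simulating circuits inside local search goes back at least to Krentel \cite{krentel}, and locking a verified computation is an idea of Skopalik and V\"ocking \cite{skopalik}. Scheder and Tantow \cite{scheder} prove PLS-completeness for other lexicographic objectives. The particular difficulty with JFX is that an agent's cost depends only on their own bundle, and that a violation always moves a single bad to an agent with lower cost.

\section{Formal preliminaries}

\subsection{Model}

There are agents $[n]$, where $n\geq2$, and items $[m]$. Agent $a$ has utility $u_a(S)$ for bundle $S\subseteq[m]$. An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions the items. We write $S+o$ and $S-o$ for adding and removing item $o$.

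The utilities are \emph{transformed additive} if $u_a(S)=\varphi_a(v_a(S))$, where $v_a(S)=\sum_{o\in S}v_a(o)$, the values $v_a(o)$ are given integers of any sign, and $\varphi_a:\mathbb Z\to\mathbb R$ is non-decreasing. Evaluating $\varphi_a$ or comparing two of its values counts as one operation. They are \emph{additive} if each $\varphi_a$ is the identity. Other choices model budgets, diminishing returns or unequal entitlements. We let $w_{ao}=|v_a(o)|$ and $W=\max\{1,\max_{a,o}w_{ao}\}$.

With such utilities, item $o$ is \emph{mixed} if $v_a(o)<0<v_b(o)$ for some $a,b$. We call $o$ a \emph{burden} if $v_a(o)<0$ for all $a$, and an \emph{asset} otherwise. The agents \emph{eligible} for an asset $o$ form the non-empty set $E_o=\{a:v_a(o)\geq0\}$.

For bads, we use \emph{costs} $c_a=-u_a$ with $c_a(\emptyset)=0$. The items are \emph{pure bads} if every $c_a$ is strictly increasing under inclusion. The costs are \emph{normalised} if $c_a([m])$ does not depend on $a$. They are \emph{overlap costs} if
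\[
c_a(S)=\sum_{o\in S}p_a(o)-\sum_{\{o,o'\}\subseteq S}d_a(o,o')
\]
for non-negative integers $p_a(o)$ and \emph{discounts} $d_a(o,o')$ such that $p_a(o)\geq\sum_{o'\neq o}d_a(o,o')$. Overlap costs are 2-additive, monotone and submodular. We call them \emph{strict} if all these inequalities are strict. In that case, the items are pure bads.

\subsection{Axiomatic properties}

\begin{definition}[JFX \cite{aleks20}]
An allocation $A$ is JFX if, for all agents $a\neq b$,
(1) $u_a(A_a)\geq u_b(A_b+o)$ for each $o\in A_a$ with $u_a(A_a)<u_a(A_a-o)$, and
(2) $u_a(A_a)\geq u_b(A_b-o)$ for each $o\in A_b$ with $u_b(A_b)>u_b(A_b-o)$.
\end{definition}

For pure bads, this says that $c_a(A_a)\leq c_b(A_b+o)$ for all $a\neq b$ and $o\in A_a$. With mixed items, JFX allocations may not exist \cite[Proposition~1]{aleks20}, so some comparisons must be waived. We waive those for items that the jealous agent would not want.

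\begin{definition}[\JFXpm]
With transformed additive utilities, an allocation $A$ is \JFXpm{} if each asset is held by an eligible agent and, for all agents $a\neq b$,
(1) $u_a(A_a)\geq u_b(A_b+o)$ for each burden $o\in A_a$, and
(2) $u_a(A_a)\geq u_b(A_b-o)$ for each asset $o\in A_b$ with $a\in E_o$.
\end{definition}

In a \JFXpm{} allocation, an item that strictly hurts its holder is a burden. An item that strictly helps its holder $b$ has $v_b(o)>0$. Hence, every inequality of JFX holds, except possibly (2) when $v_a(o)<0<v_b(o)$. In particular, \emph{without mixed items, \JFXpm{} implies JFX}.

\subsection{Two auxiliary problems}

The \emph{max-atom problem} \cite{bezem} asks whether a system of constraints $x\leq\max(y,z)+k$, with integer constants $k$ in binary, has an integer solution. It is polynomial-time equivalent to deciding the winner of a mean-payoff game \cite{mohring,atserias}. By negating the variables, we may use constraints $x\geq\min(y,z)+k$ instead.

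In \textsc{Iter}, we are given a circuit for a map $f:\{0,1\}^N\to\{0,1\}^N$. A string $y$ is \emph{live} if $f(y)>y$ lexicographically. Given that $0^N$ is live, we must find a live $x$ such that $f(x)$ is not live. This problem is PLS-complete \cite{morioka,fearnley}.

\section{\JFXpm{} with transformed additive utilities}\label{sec:pseudo}

Our algorithm keeps a falling upper bound on each agent's utility and a rising common threshold $\mu$. The upper bounds determine bids, and the bids determine who holds each item.

We first double all $v_a(o)$, and $W$ with them, and replace $\varphi_a(t)$ by $\varphi_a(\lceil t/2\rceil)$. This leaves the utilities unchanged. For additive utilities, we instead keep $\varphi_a(t)=t$, which doubles the utilities. In both cases, every $v_a(S)$ is even, and
\begin{equation}\label{eq:round}
\varphi_b(t-1)\leq u_a(S)\ \text{ implies }\ \varphi_b(t)\leq u_a(S)\qquad\text{for all $a,b,S$ and all even $t$.}
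\end{equation}

A \emph{ladder} of agent $a$ is an integer vector $h_a$ with $h_{a1}\leq\dots\leq h_{am}\leq h_{a1}+1$. Ladders are totally ordered by coordinatewise comparison. A \emph{step} of $a$ subtracts one from the first coordinate that equals $h_{am}$, which gives the next lower ladder. A \emph{profile} $h$ has one ladder per agent. It defines the \emph{ceiling} of $a$ and the \emph{bid} of $a$ for $o$:
\[
\gamma_a=\varphi_a(h_{am}),\qquad \beta_{ao}=\varphi_a(h_{ao}-w_{ao})\leq\gamma_a .
\]
We use ladders instead of single numbers so that a step changes at most one bid.

Let $B$ be an allocation that gives each asset to an eligible agent. We call the holder of $o$ in $B$ its \emph{home}. The allocation $D(h)=D(h;\mu,B)$ is defined as follows, with ties going to the smallest index.
\begin{itemize}
\item A burden goes home if all bids for it are at most $\mu$. Otherwise, it goes to the highest bidder.
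\item An asset $o$ goes home if its home bids at most $\mu$. Otherwise, it goes to the agent $b\in E_o$ who minimises $\max(\beta_{bo},\mu)$.
\end{itemize}
The profile $h$ is \emph{feasible} if $v_a(D_a(h))\leq h_{am}$ for all $a$. An agent is \emph{stuck} at a feasible profile if their step would make it infeasible.

\begin{algorithm}[h]
\caption{Computing a \JFXpm{} allocation from an allocation $B$}\label{alg}
\begin{algorithmic}[1]
\State in $B$, move each asset with an ineligible holder to an eligible agent
\State $\mu\gets\min_a u_a(B_a)$; \ $P\gets[n]$; \ $h_{ao}\gets mW$ for all $a,o$
\Loop \Comment{one round}
\While{some agent is not stuck} let that agent take a step\label{line:inner}\EndWhile
\State $B\gets D(h;\mu,B)$
\State $P\gets\{a:\gamma_a>\mu\}$
\If{$P=\emptyset$} \Return $B$\EndIf
\State $\mu\gets\min_{a\in P}u_a(B_a)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Given an allocation and a profile, the \emph{level} of a burden is the highest bid for it. The level of an asset is its holder's bid. An item is \emph{fixed} in a round if its level under $(B,h)$ at the start of the round is at most $\mu$. Since bids never rise, a fixed item stays at home throughout the round.

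\begin{lemma}\label{lem:stuck}
Let $h$ be the feasible profile at the end of a round, let $A=D(h)$, and let $a$ be stuck. Then (i) $u_a(A_a)=\gamma_a$, or (ii) $u_a(A_a)>\mu$ and some item that is not fixed has level at most $u_a(A_a)$ under $(A,h)$.
\end{lemma}

\begin{proof}
Suppose that the step of $a$ lowers $h_{ao}$. It can only affect item $o$, and only if $\beta_{ao}>\mu$. If a burden $o$ moves, then $a$ was its highest bidder and loses it. So its level is $\beta_{ao}$. If an asset $o$ moves, then it moves to $a$. In that case its home was bidding above $\mu$, so its holder $b$ in $A$ satisfies $\beta_{bo}\leq\max(\beta_{ao},\mu)=\beta_{ao}$. In all cases, $v_b(D_b)$ does not rise for any $b\neq a$. Hence, the constraint violated by the step is that of $a$.

If no item moves, this gives $h_{am}-1<v_a(A_a)\leq h_{am}$, and (i) holds. If $o$ moves, then $o$ is not fixed and $v_a(A_a)+w_{ao}>h_{ao}-1$. Thus, $u_a(A_a)\geq\beta_{ao}>\mu$, and (ii) holds.
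\end{proof}

\begin{theorem}\label{thm:pseudo}
For any manna with transformed additive utilities, Algorithm~\ref{alg} returns a \JFXpm{} allocation whose minimum utility is at least that of the input allocation. It uses at most $n+m+1$ rounds and $O(nm^2W)$ steps, and so runs in time polynomial in $n$, $m$ and $W$. If there are no mixed items, its output is JFX.
\end{theorem}

\begin{proof}
We show by induction that each round starts with a feasible profile, with $u_a(B_a)\geq\mu$ for $a\in P$, and with $\gamma_a\leq\mu$ for $a\notin P$. This holds in the first round. Consider a round with data $(\mu,B,P)$ and final profile $h$. Let $A=D(h;\mu,B)$, and let $P'$ and $\mu'$ be the updated values. Ceilings never rise, so $P'\subseteq P$.

\emph{The invariant.} Suppose that $P'\neq\emptyset$. Each $a\in P'$ has $u_a(A_a)>\mu$ in both cases of Lemma~\ref{lem:stuck}. Hence, $\mu'>\mu$. It remains to check feasibility, for which we show that $D(h;\mu',A)=A$. An item of level at most $\mu'$ goes to its new home, which is its holder in $A$. A burden of level above $\mu'$ goes to the highest bidder under both rules. If an asset has level above $\mu'$, then its holder minimised $\max(\beta_{bo},\mu)$ over $E_o$. So all eligible agents bid above $\mu'$, and both rules choose the same agent. This proves the invariant. As $\mu$ rises, a fixed item also stays fixed, with the same holder, in all later rounds.

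\emph{The running time.} If $P'\neq\emptyset$, apply Lemma~\ref{lem:stuck} to an agent $a\in P'$ with $u_a(A_a)=\mu'$. In case (i), $a$ leaves $P$ in the next round. In case (ii), a new item is fixed in the next round. Hence, there are at most $n+m+1$ rounds. Feasibility implies $h_{am}\geq-mW$, so each agent takes at most $m(2mW+1)$ steps in total.

\emph{Agents who leave.} Let $a\in P\setminus P'$. All bids of $a$ are at most $\mu$. So $a$ keeps all assets of $B_a$ and holds no burden outside $B_a$. Any further asset in $A_a$ has non-negative value for $a$. Therefore,
\[
\mu\leq u_a(B_a)\leq u_a(A_a)\leq\gamma_a\leq\mu .
\]
Each burden in $A_a$ has level at most $\mu$, because otherwise it would be with an agent who bids above $\mu$. Each asset $o$ with $a\in E_o$ also has level at most $\mu$. Indeed, either its home bids at most $\mu$, or the minimum of $\max(\beta_{bo},\mu)$ over $E_o$ equals $\mu$. All these items are fixed in later rounds, and $a$ bids too low to win another burden. Thus, $A_a$ is the final bundle of $a$, and its utility is $\mu$. Every agent leaves at some point, so the claim about the minimum utility follows.

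\emph{Fairness.} Now let $A$ and $h$ be final, and let $a\neq b$. Let $o$ be a burden in $A_a$, or an asset in $A_b$ with $a\in E_o$. By the previous paragraph, $\beta_{bo}\leq u_a(A_a)$. The number $t=v_b(A_b)-w_{bo}$ is even, and feasibility gives $t-1\leq h_{bm}-1-w_{bo}\leq h_{bo}-w_{bo}$. So $\varphi_b(t-1)\leq\beta_{bo}\leq u_a(A_a)$, and \eqref{eq:round} yields $\varphi_b(t)\leq u_a(A_a)$. Finally, $\varphi_b(t)$ equals $u_b(A_b+o)$ for a burden and $u_b(A_b-o)$ for an asset.
\end{proof}

In particular, any guarantee on the minimum utility that another algorithm provides can be combined with \JFXpm.

\section{\JFXpm{} with additive utilities}

Only line~\ref{line:inner} of Algorithm~\ref{alg} can take superpolynomial time. Correctness and the bound on the number of rounds use just one fact about this line: it replaces $h$ by a feasible profile $h'\leq h$ at which all agents are stuck. For additive utilities, we can find such a profile faster.

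\begin{theorem}\label{thm:mpg}
For any manna with additive integer utilities in binary, an allocation with the guarantees of Theorem~\ref{thm:pseudo} can be computed in polynomial time with an oracle for mean-payoff games.
\end{theorem}

\begin{proof}
Fix a round and a feasible profile $h$. The bids are now $\beta_{ao}=h_{ao}-w_{ao}$. Let $Z=\{(a,o):\beta_{ao}\leq\mu\}$. For any profile $g$, define an allocation $D^Z(g)$ from the bids of $g$, with the same tie-breaking as before. A burden $o$ goes to the highest bidder among the agents $b$ with $(b,o)\notin Z$, and home if there is none. An asset $o$ stays where $D(h)$ puts it if $(b,o)\in Z$ for some $b\in E_o$. Otherwise, it goes to the lowest bidder in $E_o$.

For an integer $\delta\geq1$, let $\mathcal X_\delta$ be the set of profiles $g$ such that
\begin{align}
g_{ao}-w_{ao}&\geq\mu+1&&\text{for all }(a,o)\notin Z,\label{eq:high}\\
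v_a(D^Z_a(g))&\leq\delta\lfloor g_{am}/\delta\rfloor&&\text{for all }a.\label{eq:cap}
\end{align}
If $g\leq h$ satisfies \eqref{eq:high}, then $D^Z(g)=D(g)$. So the members of $\mathcal X_1$ below $h$ are exactly the feasible profiles below $h$ with the same set $Z$.

Lowering the ladders of other agents can only give $a$ more burdens and fewer assets under $D^Z$. Since ladders are totally ordered, each $\mathcal X_\delta$ is therefore closed under coordinatewise minima. The set $\mathcal X_1$ contains $h$ and is bounded below, so it has a least element $g^*\leq h$. We replace $h$ by $g^*$. Then either all agents are stuck, or some step preserves feasibility. By the minimality of $g^*$, such a step enlarges $Z$. We take it and repeat. Hence, each round needs at most $nm+1$ computations of $g^*$.

\emph{Scaling.} Adding a constant to all coordinates does not change $D^Z$. Thus, $g^*+\delta\in\mathcal X_\delta\subseteq\mathcal X_1$. Suppose that we know a profile $\hat g$ with $g^*\leq\hat g\leq g^*+2\delta$. The box $[\hat g-2\delta,\hat g+\delta]$ contains $g^*$ and $g^*+\delta$. So the least element $g'$ of $\mathcal X_\delta$ in this box satisfies $g^*\leq g'\leq g^*+\delta$, and $g'=g^*$ if $\delta=1$. We start with $\hat g=h$ and the least power of two $\delta>2mW$. We then repeatedly set $\hat g=g'$ and halve $\delta$. Each coordinate of $g'$ can be found by binary search, provided that we can decide whether $\mathcal X_\delta$ meets a given sub-box. We express this as a max-atom problem.

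\emph{A monotone circuit for \eqref{eq:cap}.} Within the box, $\delta\lfloor g_{am}/\delta\rfloor$ takes at most four values $y$. Condition \eqref{eq:cap} for $a$ says that one of them satisfies both $g_{am}\geq y$ and $v_a(D^Z_a(g))\leq y$. For a burden $o$, let $e_o$ indicate that $a$ receives it. For an asset $o$ with $a\in E_o$, let $e_o$ indicate that $a$ does not receive it. Each $e_o$ is a constant, a conjunction or a disjunction of atoms $g_{ao}\geq g_{bo}+k$ with $b\neq a$ and $k\in\mathbb Z$. The inequality $v_a(D^Z_a(g))\leq y$ takes the form $\sum_o w_{ao}e_o\geq T$.

Such an inequality has a monotone circuit of polynomial size \cite{beimel}, which can be built as follows. We may assume that $1\leq T\leq\sum_o w_{ao}<2^L$. Add $2^L-T$ and the numbers $w_{ao}e_o$ in binary, column by column. The inequality holds exactly when the carry into position $L$ is positive. Each carry is at most $m$. Written in unary, its digits are unweighted threshold functions of the previous carry and of some of the $e_o$. Unweighted thresholds have monotone circuits of polynomial size.

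\emph{From circuits to max-atoms.} Every ladder satisfies $g_{ao}\leq g_{ar}+[r<o]$ for all $r,o$, where $[\cdot]$ is the indicator. Equality holds for all $o$ when $r$ is the last index with $g_{ar}=g_{a1}$. By monotonicity, the circuit of $a$ accepts if and only if, for every $r\in[m]$, it accepts after each $g_{ao}$ is replaced by $g_{ar}+[r<o]$.

Introduce a variable $z_0$ that stands for zero. In the $r$th copy of the circuit, every atom has the form $g_{ar}\geq z+k$ for a variable $z$. After eliminating constant gates, the copy accepts exactly when $g_{ar}$ is at least the number obtained by evaluating it on the right-hand sides, with maximum for AND and minimum for OR. We give each input and each gate a new variable. It must be at least the right-hand side of its atom, or at least the maximum or minimum of its predecessors. We also require that $g_{ar}$ is at least the output variable.

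The ladder conditions, the box and \eqref{eq:high} are difference constraints. So all constraints can be written as $x\geq\min(y,z)+k$. Any solution can be shifted to make $z_0=0$. We have thus obtained an equivalent max-atom problem of polynomial size.
\end{proof}

Recent preprints solve mean-payoff games with binary weights in quasipolynomial time \cite{mpgquasi} and in polynomial time \cite{mpgpoly}. With the latter result, Theorem~\ref{thm:mpg} gives a polynomial-time algorithm for JFX with additive goods and bads. None of our four theorems depends on these preprints.

\section{JFX with overlap costs}\label{sec:pls}

We now turn to the lower bounds. It is convenient to work with \emph{restricted problems}. In such a problem, each item has a non-empty set of \emph{permitted} agents. Each agent has a monotone integer cost function on their permitted items, and marginal costs may be zero. An allocation is \emph{stable} if each item is with a permitted agent, and no $o\in A_a$ has a permitted agent $b\neq a$ with $c_b(A_b+o)<c_a(A_a)$.

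\begin{lemma}\label{lem:restrict}
A restricted problem with costs at most $V$ can be turned into a problem with pure bads and normalised costs, with one more agent and one more item, such that every JFX allocation restricts to a stable allocation. The new costs are polynomially bounded in $n$, $m$ and $V$. Submodular costs stay submodular, and overlap costs become strict overlap costs.
\end{lemma}

\begin{proof}
Let $I_a$ be the set of items permitted to $a$, and let $M=(m+1)(V+1)$. Define
\[
c'_a(S)=(m+1)\,c_a(S\cap I_a)+|S\cap I_a|+M(mn+a)\,|S\setminus I_a| .
\]
The first two terms sum to less than $M$. Let $A$ be JFX for $c'$, and let $F_a=(mn+a)|A_a\setminus I_a|$. For $1\leq k\leq m$, the number $kmn+ka$ determines $k$ and $a$, because $1\leq ka\leq mn$. So the non-zero $F_a$ are distinct.

Suppose that the largest $F_a$ is positive. Take $o\in A_a\setminus I_a$ and an agent $b$ permitted for $o$. Then $c'_b(A_b+o)<M(F_b+1)\leq MF_a\leq c'_a(A_a)$, which violates JFX. Hence, all items are with permitted agents. For a permitted move, $c_b(A_b+o)<c_a(A_a)$ implies $c'_b(A_b+o)<c'_a(A_a)$. So $A$ is stable.

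To normalise, let $U=1+\max_a c'_a([m])$, and add an agent $0$ and an item $o^*$. Agent $0$ has additive costs, namely $U$ for each old item and $1$ for $o^*$. For an old agent $a$, item $o^*$ adds the cost $mU+1-c'_a([m])>(m-1)U+1$. All totals now equal $mU+1$. If an old agent holds $o^*$, then JFX towards agent $0$ forces agent $0$ to hold all old items. But then agent $0$ violates JFX towards another old agent. So agent $0$ holds $o^*$. If agent $0$ also held an old item, they would violate JFX towards every old agent. Thus, the old items form a JFX allocation for $c'$.

Each new cost function is a non-negative multiple of an old one plus a positive additive function. This gives the last claim.
\end{proof}

\begin{theorem}\label{thm:pls}
Finding a JFX allocation of pure bads with strict overlap costs in unary is PLS-complete, even when the costs are normalised.
\end{theorem}

Membership in PLS is immediate. Moving a bad that witnesses a violation leaves both agents with a cost below the old cost of its holder. It therefore lowers $\sum_a3^{c_a(A_a)}$, a number with polynomially many bits. For hardness, by Lemma~\ref{lem:restrict}, it suffices to reduce \textsc{Iter} to finding a stable allocation with polynomially bounded overlap costs.

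\subsection{The construction}

A string $y$ \emph{fits} $(j,x)$ if $y$ is live, $y_j=1$, and $y_i=x_i$ for all $i<j$. A stable allocation will encode a string $x$. For each position $j$, an agent called the judge sets $x_j=1$ exactly when their bundle certifies that some string fits $(j,x)$. While $x_j=0$, a circuit can rewrite this bundle. While $x_j=1$, the circuits of later positions can read it.

\paragraph{Certificates.}
All our circuits use NOR gates with one or two inputs. For each $j$, take a circuit that decides from $x_{<j}$ and $y$ whether $y$ fits $(j,x)$. The \emph{certificate} of $y$ lists $y$ and then the values of all gates. By padding, all certificates have the same length $R>N$.

For a gate $z=\mathrm{NOR}(s,t)$, the penalty $3z+\bar s\bar t-2z\bar s-2z\bar t$ is zero if the gate is correct and positive otherwise \cite{rosenberg}. Here $\bar s=1-s$. Summing these penalties and the negated output gives a quadratic polynomial $q_j(x_{<j},r)$ with non-negative integer values. It vanishes exactly when $r\in\{0,1\}^R$ is the certificate of a string that fits $(j,x)$.

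Any function of two Boolean variables equals its maximum minus a non-negative combination of the four products of their literals. Applying this to each term, we obtain
\begin{equation}\label{eq:disc}
2q_j(x_{<j},r)=Q_j-d_j(Y),
\end{equation}
where $Y$ is the set of true literals, $Q_j\geq0$ is an integer, and $d_j(Y)$ is a sum of non-negative integer discounts over the pairs in $Y$. This defines $d_j$ on all sets of literals. Let $\Delta$ be the least integer above all $Q_j$ and all values of all $d_j$. Then $|Q_j-d_j(Y)|<\Delta$ for every set $Y$.

\paragraph{Requests.}
For each $j$, we build a circuit $\Gamma_j$ with inputs $x,y^1,\dots,y^{j-1}\in\{0,1\}^N$. It outputs a \emph{request} $e^j\in\{0,1\}^R$ together with its bitwise negation. If $x_j=0$ and one of $f(x),y^1,\dots,y^{j-1}$ fits $(j,x)$, then $e^j$ is the certificate of the first such string. Otherwise, $e^j=0^R$.

\paragraph{Agents.}
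Some agents are \emph{lamps}. Each lamp has an item called its \emph{token}, and it is \emph{on} when it holds this token. For each $j\in[N]$, we create:
\begin{itemize}
\item a \emph{judge} $J_j$ and a \emph{lock lamp} $L_j$;
\item a \emph{gate lamp} $X_j$ whose only input is $L_j$;
\item \emph{register $j$}, which consists of \emph{cells} $(j,t)$ for $t\in[R]$ and \emph{reader lamps} $(j,t)$ for $t\in[N]$;
\item a gate lamp for each gate of $\Gamma_j$, where input $x_i$ is the lamp $X_i$ and input $y^i_t$ is the reader $(i,t)$.
\end{itemize}
Each gate lamp also has its own \emph{spare} agent. Consider the list
\[
L_1,X_1,\dots,L_N,X_N,\ \text{gates of }\Gamma_1,\ \text{register }1,\ \dots,\ \text{gates of }\Gamma_N,\ \text{register }N,
\]
where gates appear in topological order and each register is one entry. Let $K$ be its length, $G=10N\Delta$ and $H=(K+1)G$. The entries receive the \emph{heights} $KG,(K-1)G,\dots,G$ in this order. We write $\rho_j$ for the height of $L_j$ and $\tau_j$ for that of register $j$ and its members. Thus, $0<\tau_j<\rho_j<H$.

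\paragraph{Items and costs.}
An item is permitted only to the agents for whom we specify its cost. Let $C=(R+3)H$. Each agent has a private item whose cost is $C$ plus the \emph{offset} given below. This sum is always positive. An agent's \emph{load} is their cost minus $C$. A \emph{signal} from a lamp to an agent is an item that costs $0$ to the lamp and $2\Delta$ to that agent.

\begin{itemize}
\item A lamp of height $\rho$ has offset $-2H-\rho$, and its token costs it $2H+2\rho$.

\item A gate lamp of height $\rho$ receives a signal from each of its inputs. Its spare has offset $0$ and cost $\rho+1$ for the lamp's token.

\item For $t\in[R]$ and $\sigma\in\{0,1\}$, the \emph{bit item} $(j,t,\sigma)$ costs $H$ to both $J_j$ and cell $(j,t)$.

\item Judge $J_j$ has offset $\tau_j-(R+1)H-2\Delta(j-1)+Q_j$ and cost $H+\rho_j-\tau_j-1$ for the token of $L_j$. For each $i<j$, it receives signals from $X_i$ and $L_i$, which stand for the literals $x_i=1$ and $x_i=0$. Bit item $(j,t,\sigma)$ stands for the literal $r_t=\sigma$. The judge gets the discount $d_j(Y)$, where $Y$ is the set of literals that it holds.

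\item Cell $(j,t)$ has offset $\tau_j-H-\Delta$. It receives signals from the lamps for $e^j_t$ and its negation, which stand for $e^j_t=1$ and $e^j_t=0$. It gets a discount of $2\Delta$ for holding the signal $e^j_t=\sigma$ together with the bit item $(j,t,1-\sigma)$. We say that these two items \emph{match}. If $t\leq N$, the token of reader $(j,t)$ costs this cell $0$.
\end{itemize}

For each agent, the discounts that involve an item sum to at most its cost. So these are overlap costs. The problem can be built in polynomial time, and all its numbers are polynomially bounded.

\subsection{The stable allocations}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
Fix a stable allocation. We define \emph{nominal loads} as follows, where $k$ is the number of bit items held.
\begin{center}
\begin{tabular}{|l|l|}\hline
lamp of height $\rho$ & $\rho$ if on, and $-2H-\rho$ if off\\
cell $(j,t)$ & $\tau_j+(k-1)H$\\
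judge $J_j$ without the token of $L_j$ & $\tau_j+(k-R-1)H$\\
judge $J_j$ with the token of $L_j$ & $\rho_j+(k-R)H$\\ \hline
\end{tabular}
\end{center}
Nominal loads are multiples of $G$. For any permitted bundle that contains the private item, the load and the nominal load differ by at most $4N\Delta<G/2$. So stability forbids every move after which the receiver's nominal load is below the holder's current nominal load.

\emph{Step 1: signals and gates.} Consider a signal from a lamp of height $\rho$ to an agent whose nominal load lies strictly between $-2H-\rho$ and $\rho$. Moving the signal changes no nominal load. Hence, that agent holds the signal if and only if the lamp is on.

This applies to every gate lamp, since its inputs have greater height. With its token, a gate lamp of height $\rho$ has load $\rho$ if it holds no incoming signal, and at least $\rho+2$ otherwise. With the same token, its spare has load $\rho+1$. So the lamp is on exactly when all its inputs are off, and all gates compute correctly.

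Let $x_j$ indicate that $X_j$ is on, and let $y^j_t$ indicate that reader $(j,t)$ is on. Then $x_j=1$ exactly when $J_j$ holds the token of $L_j$. The output lamps of $\Gamma_j$ show the request $e^j$ for the input $(x,y^1,\dots,y^{j-1})$.

\emph{Step 2: each cell holds exactly one bit item.} Let $J_j$ hold $k$ of its $2R$ bit items. We distinguish three cases.

\emph{Case 1}: $k+x_j\geq R+2$. The judge's nominal load exceeds $H$. If it holds the token, it can pass the token to $L_j$, whose nominal load becomes $\rho_j<H$. Otherwise, some cell has no bit item. The judge can pass one to this cell, whose nominal load becomes $\tau_j<H$. So this case is impossible.

\emph{Case 2}: $k+x_j\leq R$. A cell with two bit items would have nominal load above $H$. It could pass one to the judge, whose nominal load would be at most $\rho_j$. So there is no such cell, and $k\geq R$. It follows that $k=R$, $x_j=0$, and each cell has one bit item.

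\emph{Case 3}: $k+x_j=R+1$. The judge's nominal load is $\tau_j$ or $\rho_j$. By Step~1, it holds exactly $j-1$ signals. Its load is thus $\tau_j+Q_j-d_j(Y)$ or $\rho_j-1+Q_j-d_j(Y)$, and both exceed $\tau_j-\Delta$. Suppose that a cell has no bit item. Its nominal load is $\tau_j-H$, so it holds exactly one signal by Step~1. The judge could pass it the matching bit item, giving it load $\tau_j-\Delta$. So there is no such cell, and $k\leq R$. It follows that $k=R$, $x_j=1$, and each cell has one bit item.

\emph{Step 3: the judges.} By Step~2, the bit items of $J_j$ spell a string $r^j\in\{0,1\}^R$. The judge's nominal load is $\tau_j-H$ or $\rho_j$, so its signals spell $x_{<j}$ by Step~1. By \eqref{eq:disc}, its load with the token of $L_j$ is $\rho_j-1+2q_j(x_{<j},r^j)$. The load of $L_j$ with this token is $\rho_j$. Hence,
\begin{equation}\label{eq:lock}
x_j=1\quad\text{if and only if}\quad q_j(x_{<j},r^j)=0 .
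\end{equation}

\emph{Step 4: reading and writing.} Cell $(j,t)$ has nominal load $\tau_j$, so it holds exactly the signal for the true value of $e^j_t$. Its load is $\tau_j-\Delta$ if $r^j_t=e^j_t$, and $\tau_j+\Delta$ otherwise. This does not depend on whether it holds the reader's token. The reader has load $\tau_j$ with that token. Hence, for $t\leq N$, we have $y^j_t=1$ exactly when $r^j_t\neq e^j_t$.

If $x_j=1$, then $e^j=0^R$. So $y^j$ consists of the first $N$ bits of $r^j$, and \eqref{eq:lock} gives
\begin{equation}\label{eq:one}
x_j=1\ \Longrightarrow\ y^j\text{ fits }(j,x).
\end{equation}
If $x_j=0$, then the judge's load with one more bit item would be below $\tau_j+\Delta$. So no cell of register $j$ has load $\tau_j+\Delta$, which means that $r^j=e^j$. By \eqref{eq:lock}, $e^j$ is not the certificate of a fitting string. The definition of $\Gamma_j$ gives
\begin{equation}\label{eq:zero}
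x_j=0\ \Longrightarrow\ \text{none of }f(x),y^1,\dots,y^{j-1}\text{ fits }(j,x).
\end{equation}

\emph{Step 5: the solution.} We claim that $x$ is live. This is given if $x=0^N$. Otherwise, let $i$ be the last position with $x_i=1$. By \eqref{eq:one}, $y^i$ is live and agrees with $x$ on the first $i$ bits. If $y^i\neq x$, their first difference is at some $j>i$ with $x_j=0$ and $y^i_j=1$. Then $y^i$ fits $(j,x)$, contrary to \eqref{eq:zero}. So $x=y^i$ is live.

As $f(x)>x$, the first position $j$ where these two strings differ has $x_j=0$ and $f(x)_j=1$. By \eqref{eq:zero}, $f(x)$ does not fit $(j,x)$, so it is not live. Therefore, $x$ solves \textsc{Iter}.
\end{proof}

\section{JFX with general submodular costs}

A \emph{value query} returns $c_a(S)$ for a chosen agent $a$ and bundle $S$. In this model, the same construction gives an unconditional bound.

\begin{theorem}\label{thm:query}
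For each even $N\geq4$, there is a family of problems with pure bads and normalised submodular integer costs, in which $n$, $m$ and all costs are bounded by a fixed polynomial in $N$, with the following property. Any randomised algorithm that finds a JFX allocation with probability at least $1/2$ on each of them makes $\Omega(2^{N/2})$ value queries in the worst case.
\end{theorem}

\begin{proof}
Let $f$ be given by an oracle. For a predicate $\pi$ on $k$ Boolean variables and a set $Y$ of their literals, define
\[
d_\pi(Y)=4\binom{|Y|}{2}+2\cdot[\,Y\text{ has exactly one literal of each variable and satisfies }\pi\,].
\]
The second differences of the first term equal $4$, and those of the second term are at least $-4$. So $d_\pi$ is supermodular. Its values are non-negative and $O(k^2)$. We make two changes to the construction of Section~\ref{sec:pls}.

First, we let $R=N$, and the certificate of $y$ is $y$ itself. We put $q_j(x_{<j},y)=0$ if $y$ fits $(j,x)$, and $q_j(x_{<j},y)=1$ otherwise. The judge's discount is $d_j=d_\pi$, where $\pi$ is the predicate $q_j=0$ on $k=j-1+N$ variables. Then \eqref{eq:disc} holds with $Q_j=4\binom k2+2$.

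Second, $\Gamma_j$ may contain oracle gates, each of which outputs one bit $\pi(y)$ of $f(y)$. Such a gate is a lamp of some height $\rho$. It receives $2N$ signals, from earlier lamps that show $y$ and its negation, and it gets the discount $d_\pi$ on these signals. Its spare has cost $\rho+2N\Delta-4\binom N2-1$ for the token.

We choose $\Delta=O(N^2)$ above all $Q_j$ and all values of these functions $d_\pi$. Each item that enters such a discount costs at least $2\Delta$, so the costs are monotone. They are submodular because the discounts are supermodular. Loads still differ from nominal loads by at most $4N\Delta$. By Step~1, an oracle gate holds the $N$ signals that spell $y$. With its token, its load is $\rho+2N\Delta-4\binom N2-2\pi(y)$. So it is on exactly when $\pi(y)=1$. Steps~2--5 are unchanged.

We now apply Lemma~\ref{lem:restrict}. The cost of an agent's full bundle does not depend on $f$, so neither do the constants in that lemma. Each value query can be answered with at most one evaluation of $f$, and each JFX allocation reveals a solution of \textsc{Iter}.

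It remains to bound the queries for \textsc{Iter}. We use a standard hidden-path argument (cf.\ \cite{aldous}). Let $T=2^{N/2}$, and cut $\{0,1\}^N$ into consecutive blocks $0,\dots,T-1$ of size $T$. Let $z_0=0^N$. For $i\geq1$, draw $z_i$ independently and uniformly from block $i$. Put $f(z_i)=z_{i+1}$ for $i<T-1$, and $f(y)=y$ elsewhere. The only solution is $z_{T-2}$.

Consider a deterministic algorithm with at most $T/10$ queries, where its output counts as a last query. Call a query \emph{lucky} if it hits some $z_i$ with $i\geq1$ before $z_{i-1}$ has been queried. Until the first lucky query, each such $z_i$ is uniform on the unqueried part of its block. So a lucky query occurs with probability at most $(T/10)/(9T/10)=1/9$. Without one, the algorithm cannot reach $z_{T-2}$. Averaging over random choices gives the bound for randomised algorithms.
\end{proof}

\section{Discussion}

One might hope to avoid the lower bounds by approximation. For monotone goods, a multiplicative relaxation of JFX has a fully polynomial approximation scheme \cite{barman}. For bads, fix an integer $\alpha\geq1$ and require only that $c_a(A_a)\leq\alpha\,c_b(A_b+o)$ for $o\in A_a$ and $b\neq a$. Replace each cost $c$ in Theorem~\ref{thm:query} by $(\alpha+1)^c-1$. The new costs have polynomially many bits, and the relaxed condition for them implies JFX for the old costs. So, for general monotone costs, no constant factor can be achieved with polynomially many value queries. This transformation does not preserve submodularity.

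Our results also show that submodularity alone is not the obstacle. A non-decreasing concave function of an additive cost is submodular, and Theorem~\ref{thm:pseudo} covers it. In that case, a single number describes how an agent's bundle reacts to every further item. Overlap costs lack this property, and the reduction uses this at the judges and the cells.

\section{Conclusions}

We strengthened the existence theorem for JFX to a pseudo-polynomial algorithm for transformed additive utilities, extended it to mixed items through \JFXpm, and reduced the additive case to mean-payoff games. We also showed that a pseudo-polynomial algorithm for 2-additive submodular bads would solve all of PLS, and that none exists for submodular bads given by an oracle.

Several questions remain. Is JFX with additive goods and bads as hard as mean-payoff games, or is there an elementary polynomial-time algorithm? Can a constant-factor approximation of JFX be found efficiently for submodular bads? Finally, our algorithm does not guarantee Pareto-optimality. How hard is it to compute the JFX and Pareto-optimal allocations that exist for pure goods and bads \cite{aleks20}?

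\end{document}
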